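# Infinitely Many Coexisting Standing Pulses in Neural Networks with a Nonsaturating Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many standing pulses can coexist in the lateral inhibition network of Guo and Chow, whose gain function jumps at threshold and then grows linearly. They left open whether there can be more than two double-pulses. For their connection function we prove that infinitely many single-pulses coexist on a nonempty open set of parameters. Whenever excitation dominates, there is also an interval of gains for which, at one explicit threshold, there are infinitely many double-pulses and infinitely many $N$-pulses for each $N$. If the spatial eigenvalues are simple, our conditions are necessary, up to borderline cases, for infinitely many single-pulses and for arbitrarily wide double-pulses. Finally, for dominant excitation, small positive gain and the same explicit threshold, an arbitrarily small perturbation within the Mexican hat class makes the set of large pulse widths any prescribed closed set. These last pulses are spectrally stable and can form a continuum.

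## 1. Introduction

A localized patch of self-sustained firing is a standard model of an item held in working memory. In the neural field equation

$$u_t=-u+\int_{\mathbb R}w(x-y)f[u(y,t)]\,dy, \tag{1.1}$$

such a patch is a standing pulse. Amari [1] showed that a Mexican hat connection function $w$ and a Heaviside gain $f$ allow at most two pulses with one active interval.

Guo and Chow [10] gave the gain a slope $\alpha>0$ above threshold and took $w$ to be a difference of exponentials. They found numerically that three or more pulses can coexist. They noted that their existence function might have infinitely many roots, but most of the wide roots they examined violated the threshold inequalities. They also found two double-pulses, and posed the coexistence of more than two as an open problem [10, §5]. Double-pulses for $\alpha=0$ had been studied by Laing and Troy [16].

The closest later result is due to Guo and Yang [12, 20]. They announced a Smale horseshoe, and hence countably many multi-bump pulses, persisting for small gains. That count runs over all numbers of bumps, whereas here the number of bumps is fixed. Large families of localized states are also known for sigmoidal gains [5, 9], oscillatory connections [17] and inhomogeneous connections [2]. A continuum of bumps occurs in a tuned ring network with cosine connections [4].

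In this paper we construct infinitely many single-pulses on an open set of parameters (Section 3). We then answer the question of Guo and Chow by constructing infinitely many double-pulses at an explicit threshold (Section 4). For simple eigenvalues, we show that these conditions are sharp in the sense stated in the abstract (Section 5). Last, we show that for arbitrarily small $\alpha>0$ a Mexican hat can support a continuum of spectrally stable pulses (Section 6).

The mechanisms behind Sections 3 and 4 are known for smooth reversible systems in which suitable connecting orbits are assumed to exist. They are snaking near a periodic orbit [3, 19] and near a saddle-focus [13, 14]. Here we find the connecting orbits explicitly, prove the nondegeneracy that is needed, and verify the threshold inequalities. Section 6 uses Krein's continuous analogue of orthogonal polynomials [6, 15].

## 2. Neural network equations

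Throughout, $\alpha>0$, $u_T>0$, and

$$f[u]=\begin{cases}\alpha u+c,&u>u_T,\\0,&u\le u_T,\end{cases}\qquad c=1-\alpha u_T .$$

Stationary solutions satisfy $u=w*f[u]$.

As in [10], a *Mexican hat* is an even, continuous, integrable function with the following shape. It is positive and decreasing on some $[0,x_0)$ and negative on $(x_0,\infty)$. It has a unique minimum on $(0,\infty)$, beyond which it increases strictly. Until Section 6 we use

$$w(x)=Ae^{-a|x|}-e^{-|x|},\qquad a,A>1. \tag{2.1}$$

Its integral is $w_0=2(A/a-1)$, so excitation dominates when $A>a$. Its two-sided Laplace transform is $\hat w(s)=2aA/(a^2-s^2)-2/(1-s^2)$. The *spatial eigenvalues* are the roots of

$$\begin{aligned}\chi(s)&=(s^2-1)(s^2-a^2)(1-\alpha\hat w(s))\\&=s^4-\big(a^2+1-2\alpha(aA-1)\big)s^2+a^2(1-\alpha w_0).\end{aligned}$$

Note that $\chi(a)=aA\,\chi(1)>0$. The discriminant of $\chi$, as a quadratic in $s^2$, vanishes at the gains

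$$\alpha_1=\frac{a^2-1}{2(\sqrt{aA}+1)^2},\qquad \alpha_3=\frac{a^2-1}{2(\sqrt{aA}-1)^2},$$

which we label as in [10]. We always assume that the eigenvalues are simple. This excludes only $\alpha=\alpha_1$, $\alpha=\alpha_3$ and $\alpha w_0=1$. Three regimes will be used.

- If $\alpha<\alpha_1$, the eigenvalues are $\pm\omega_1,\pm\omega_2$ with $1<\omega_2<\omega_1<a$. Indeed, $\hat w$ tends to $+\infty$ at both ends of $(1,a)$ and has minimum $1/\alpha_1$ there.
- If $\alpha_1<\alpha<\alpha_3$, they are $\pm p\pm iq$ with $p,q>0$.
- If $\alpha w_0>1$, they are $\pm p,\pm iq$ with $0<p<1$ and $q>0$.

## 3. Single-pulse solutions

**Definition 3.1.** An *$N$-pulse* is a continuous stationary solution with $u>u_T$ on $N$ bounded open intervals having disjoint closures, and $u<u_T$ outside those closures. The lengths of these *active intervals* are its *widths*.

A *single-pulse* is an even 1-pulse with its maximum at $0$ and $u''(0)<0$. A *dimple-pulse* is an even 1-pulse with $u''(0)>0$. A *double-pulse* is an even 2-pulse. Pulses are counted up to translation.

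### 3.1. Strategy for constructing pulses

Let $\lambda$ range over $\{1,a\}$, and put $A_a=A$ and $A_1=-1$. For the firing rate $r=f[u]$ define

$$P_\lambda(x)=\int_{-\infty}^xe^{-\lambda(x-y)}r(y)\,dy,\qquad Q_\lambda(x)=\int_x^\infty e^{-\lambda(y-x)}r(y)\,dy.$$

Then

$$P_\lambda'=-\lambda P_\lambda+r,\qquad Q_\lambda'=\lambda Q_\lambda-r,\qquad u=\sum_\lambda A_\lambda(P_\lambda+Q_\lambda). \tag{3.1}$$

Reflection in $x$ exchanges $P_\lambda$ and $Q_\lambda$.

We call a real solution of (3.1) with $r=\alpha u+c$ an *arc*, whether or not it stays above threshold. With $U=c/(1-\alpha w_0)$, the arcs are

$$r=U+\sum_\omega\xi_\omega e^{\omega x},\quad P_\lambda=\frac U\lambda+\sum_\omega\frac{\xi_\omega e^{\omega x}}{\lambda+\omega},\quad Q_\lambda=\frac U\lambda+\sum_\omega\frac{\xi_\omega e^{\omega x}}{\lambda-\omega}, \tag{3.2}$$

where $\omega$ runs over the eigenvalues. A tilde denotes the one-sided Laplace transform, continued analytically. From (3.2),

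$$\tilde r(s)=\frac{n(s)}{s\chi(s)},\qquad P_\lambda(0)=-\tilde r(-\lambda),\qquad Q_\lambda(0)=\tilde r(\lambda). \tag{3.3}$$

Here $n$ can be any real polynomial of degree at most four with $n(0)=ca^2$, and its $s^4$ coefficient is $r(0)$. At the first edge of a pulse we have $r=1$ and $P_\lambda=0$. Thus $n$ has the form

$$n_\beta(s)=(s+1)(s+a)(s^2+\beta s+ca). \tag{3.4}$$

Conversely, join finitely many arcs by gaps on which $r=0$, keeping $P_\lambda$ and $Q_\lambda$ continuous. If $P_\lambda=0$ at the first edge and $Q_\lambda=0$ at the last, then $u=w*r$. This is a pulse provided that $r=1$ at the edges, $r>1$ inside the arcs, and $u<u_T$ in the gaps.

The two tails need no separate condition. If the first edge is at $0$, then $Q_a(0)>0$ gives

$$u(x)=AQ_a(0)e^{ax}-Q_1(0)e^x<u_Te^x\quad(x<0),\qquad u'(0)>u_T. \tag{3.5}$$

We also need a first integral, of the kind used in [8, 17, 20].

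**Lemma 3.2.** *On an arc, $H=(r^2-1)/(2\alpha)-aAP_aQ_a+P_1Q_1$ is constant, and*

$$\alpha H=\frac{cU-1}2+\sum_{\{\omega,-\omega\}}h_\omega\xi_\omega\xi_{-\omega},\qquad h_\omega=\frac{\omega\chi'(\omega)}{(\omega^2-1)(\omega^2-a^2)}\ne0. \tag{3.6}$$

*The products $P_\lambda Q_\lambda$ are constant in gaps, and $H=0$ on every arc of a pulse.*

*Proof.* We have $(P_\lambda Q_\lambda)'=r(Q_\lambda-P_\lambda)$, so $(aAP_aQ_a-P_1Q_1)'=ru'$. This gives both conservation statements. On a pulse, $H=0$ at the first edge and $r=1$ at every edge, so $H=0$ on every arc.

For (3.6), insert (3.2) and keep the terms independent of $x$. The coefficient of $\xi_\omega\xi_{-\omega}$ in $H$ is

$$\frac1\alpha-\sum_\lambda\lambda A_\lambda\big[(\lambda+\omega)^{-2}+(\lambda-\omega)^{-2}\big].$$

Since $\hat w(\omega)=1/\alpha$, this equals $-\omega\hat w'(\omega)=h_\omega/\alpha$. ∎

### 3.2. Solutions for large gain

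Let $\alpha w_0>1$ and $b=a(\alpha u_T-1)/p$. The choice $\beta=b-p$ in (3.4) removes the growing mode. We call the resulting arc the *front* $r_f$:

$$\tilde r_f(s)=\frac{(s+1)(s+a)(s+b)}{s(s+p)(s^2+q^2)},\qquad r_f=U+C\cos(qx+\varphi)+De^{-px}.$$

Taking residues gives

$$U=\frac{ab}{pq^2},\quad C=\frac1{q^2}\sqrt{\frac{(1+q^2)(a^2+q^2)(b^2+q^2)}{p^2+q^2}},\quad D=-\frac{(1-p)(a-p)(b-p)}{p(p^2+q^2)}.$$

**Theorem 3.3.** *Suppose that*

$$\alpha w_0>1\quad\text{and}\quad r_f>1\ \text{ on }(0,2\pi/q]. \tag{S}$$

*Then for every large integer $k$ there is an even 1-pulse of width $L_k=2(\pi k-\varphi)/q+o(1)$. It is a single-pulse for even $k$ and a dimple-pulse for odd $k$. Condition (S) is open in $(a,A,\alpha,u_T)$.*

*Proof.* With $\tau=2\pi/q$,

$$r_f(x+\tau)-r_f(x)=-De^{-px}(1-e^{-p\tau}).$$

At $x=0$ this shows that $D<0$. Hence $b>p$ and $r_f'(0)=1+a+b-p>0$, so (S) is open. The same identity gives $\inf_{x\ge\varepsilon}r_f>1$ for every $\varepsilon>0$.

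For $\beta$ near $b-p$, write the oscillating part of the arc (3.4) as $C(\beta)\cos(qx+\varphi(\beta))$. The arc is even about $L/2$ if

$$\xi_p=e^{-pL}\xi_{-p},\qquad qL/2+\varphi(\beta)=\pi k.$$

Both $\xi_{\pm p}$ are affine in $\beta$, and $\xi_p$ has a simple zero at $b-p$. So for large $L$ the first equation has a continuous solution $\beta(L)=b-p+O(e^{-pL})$. The intermediate value theorem then gives a solution $L_k$ of the second. Evenness gives $r(L_k)=1$ and $Q_\lambda(L_k)=0$.

The arc is

$$r=U+C_k\cos(qx+\varphi_k)+D_k\big(e^{-px}+e^{-p(L_k-x)}\big),$$

with $(C_k,\varphi_k,D_k)\to(C,\varphi,D)$. Thus $r-r_f\to0$ in $C^1[0,L_k/2]$. For large $k$ it follows that $r>1$ on $(0,L_k)$, so we have a pulse. After centering,

$$r=U+(-1)^kC_k\cos qx+2D_ke^{-pL_k/2}\cosh px .$$

Since $D_k<0<C_k$ and $e^{-pL_k/2}\to0$, its shape is as stated. ∎

For example, $(a,A,\alpha,u_T)=(2,\frac{21}4,\frac5{16},\frac{18}5)$ gives $p=\frac14$, $q=b=1$, and

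$$17\,r_f=136+48\sin x-56\cos x-63e^{-x/4}.$$

This function increases on $[0,\pi/2]$ and exceeds $136-74-43=19$ afterwards, so (S) holds. The next result shows how large the region (S) is.

**Proposition 3.4.** *Let $\alpha w_0>1$.*

1. *If $a^2\le A<a^5$ and $\alpha$ is close enough to $1/w_0$, then (S) holds for all sufficiently large $u_T$.*
2. *If $r_f\ge1$ on $(0,\infty)$, then $U-C>1$ and*
$$a^{-2}<\rho<\rho_0<1,\qquad\text{where }\ \rho=\sqrt{a/A},\quad\rho_0=\frac{a^2(1-p^2)}{a^2-p^2}.$$
*In particular $A<a^5$.*

*Proof.* Define $Y$ and $z>0$ by

$$Y=\frac{p^2(1+a^2+q^2)}{a^2},\qquad z^2=\frac{p^2(1+q^2)(a^2+q^2)}{a^2(p^2+q^2)}=1-\frac{q^2(1-Y)}{p^2+q^2}.$$

(1) Write $r_f=by+y'$, where $\tilde y=\tilde r_f/(s+b)$ does not depend on $u_T$. Since $y(0)=0$ and $y'(0)=1$, it suffices to prove that $y>0$ on $(0,\infty)$ and then take $b$ large.

Suppose that $q^2\le2a$. The function $q^2y$ is the half-line convolution of $e^{-px}$ with

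$$a+(q^2-a)\cos qx+(1+a)q\sin qx,$$

so $y>0$ on $(0,\pi/q]$. Partial fractions give

$$y\ge\frac{a(1-z)}{pq^2}-\frac{(1-p)(a-p)}{p(p^2+q^2)}e^{-px}.$$

This is positive for $x\ge\pi/q$ if

$$1-Y>(1+z)(1-p)(1-p/a)e^{-\pi p/q}.$$

The identity $(1+q^2)(1+q^2/a^2)=(1-q^2/a)^2+(1+1/a)^2q^2$ gives $z\le p/q+p+p/a$. By $1+t\le e^t$, the right side of the last display is at most $e^{-2p/q}$. It is therefore enough that

$$q^2\le2a\quad\text{and}\quad Y+e^{-2p/q}<1. \tag{3.7}$$

As $\alpha\downarrow1/w_0$, we have $pq\to0$ and $q^2-p^2\to(a^3-A)/(A-a)$. If $a^2\le A\le a^3$, then $p\to0$, $\lim q^2\le a$ and $Y=O(p^2)$, so (3.7) holds. If $a^3<A<a^5$, then $q\to0$, $p$ has a positive limit, and

$$Y\to\frac{(1+a^2)(A-a^3)}{a^2(A-a)}<1.$$

Again (3.7) holds.

(2) Letting $x\to\infty$ gives $U-C\ge1$. So $b>0$ and

$$1>\frac{C^2}{U^2}=z^2\Big(1+\frac{q^2}{b^2}\Big)>\frac{1+q^2/b^2}{1+q^2/p^2}.$$

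Hence $b>p$ and $D<0$. Evaluating $r_f$ at a minimum of the cosine now gives $U-C>1$.

Also $z<1$, so $Y<1$. This is equivalent to $\rho_1<\rho_0$, where $\rho_1=(1+q^2)/(a^2+q^2)>a^{-2}$. Finally $\rho^2=a^2\chi(1)/\chi(a)=\rho_0\rho_1$, so $\rho_1<\rho<\rho_0$. ∎

## 4. Construction of double-pulse and $N$-pulse solutions

### 4.1. The front and the gap

Let $A>a$, and suppose that no eigenvalue is imaginary. Factor $\chi(s)=\psi(s)\psi(-s)$, where $\psi=(s+\omega_1)(s+\omega_2)$ and $\operatorname{Re}\omega_j>0$. Put

$$\Omega=\psi(0)=a\sqrt{1-\alpha w_0}<a,\qquad u_T^*=\frac{1-\sqrt{1-\alpha w_0}}{\alpha}. \tag{4.1}$$

At $u_T=u_T^*$ we have $U=a/\Omega>1$ and $cU=1$. The arcs that are bounded for $x>0$ are then

$$\tilde r(s)=\frac{m(s)}{s\psi(s)},\qquad m(s)=r(0)s^2+\kappa s+a. \tag{4.2}$$

They all have $H=0$ by (3.6). Let $r_\kappa$ be the one with $r(0)=1$. By (3.3), for both values of $\lambda$,

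$$\frac{P_\lambda(0)}{Q_\lambda(0)}=\frac{1+a-\kappa}{1+a+\kappa}\cdot\frac{\psi(\lambda)}{\psi(-\lambda)}. \tag{4.3}$$

Thus $r_{1+a}$ is the front in this regime.

Now let $\alpha_1<\alpha<\alpha_3$ and $\omega=p+iq$. Note that $2p<2\sqrt\Omega<1+a$. For $\kappa>2p$, write $\omega^2-\kappa\omega+a=Be^{-i\vartheta}$ with $B>0$ and $0<\vartheta<\pi$. Then

$$r_\kappa=U+\frac Bq\operatorname{Im}\frac{e^{-i\vartheta-\omega x}}{\omega},\qquad r_\kappa'=\frac Bqe^{-px}\sin(qx+\vartheta).$$

The lowest interior minimum is the first, at $qx=2\pi-\vartheta$. Hence $r_\kappa>1$ on $(0,\infty)$ exactly when

$$J(\kappa):=Be^{-p(2\pi-\vartheta)/q}<a-\Omega.$$

Differentiation gives $(\log J)'=\Omega\sin\vartheta/(qB)>0$. Our hypothesis is that the front stays above threshold:

$$A>a,\qquad\alpha_1<\alpha<\alpha_3,\qquad J(1+a)<a-\Omega. \tag{D}$$

For every $A>a$, condition (D) holds for all $\alpha$ slightly above $\alpha_1$. Indeed, as $\alpha\downarrow\alpha_1$ we have $q\to0$, while $p$ and $a-\Omega$ have positive limits.

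It also holds at the values $a=2.6$, $A=2.8$, $\alpha=0.6178$ used in [10]. There $p>q$ and $B<2.1$, so $J(1+a)<2.1e^{-\pi}<0.1$, while $a-\Omega>0.12$. The corresponding threshold is $u_T^*=0.0788\ldots$

**Lemma 4.1.** *Let $A>a$, $u_T>0$, $x_1\ge0$ and $\rho=\sqrt{a/A}$. Exactly one arc has $r(0)=1$, $H=0$ and $P_\lambda(0)=e^{-2\lambda x_1}Q_\lambda(0)>0$. It joins its mirror image across the gap $(-x_1,x_1)$, in which*

$$u(x)=u_T\,\frac{\cosh ax-\rho\cosh x}{\cosh ax_1-\rho\cosh x_1}. \tag{4.4}$$

*In particular $u''>0$ in the gap.*

*Proof.* In the gap, $P_\lambda=M_\lambda e^{-\lambda x}$ and $Q_\lambda=M_\lambda e^{\lambda x}$ with $M_\lambda>0$. The condition $H=0$ says that $M_1=\rho AM_a$, and $u(x_1)=u_T$ fixes $M_a$. Convexity follows from $\rho<1<a$. ∎

For $A>a$, every double-pulse therefore has the central minimum required in [10].

**Lemma 4.2.** *Assume (D) and $u_T=u_T^*$. There are $d_*>0$ and $\kappa_*$ such that $r_{\kappa_*}$ joins its mirror image across a gap of length $d_*$. Moreover $r_{\kappa_*}'(0)>0$ and $r_{\kappa_*}>1$ on $(0,\infty)$.*

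*Proof.* Put

$$t_\lambda(d)=e^{-\lambda d}\,\frac{\psi(-\lambda)}{\psi(\lambda)}=e^{-\lambda d}\,\frac{\lambda+\Omega/\lambda-2p}{\lambda+\Omega/\lambda+2p}.$$

Since $\Omega<a$, we have $a+\Omega/a>1+\Omega$, and so $0<t_1(0)<t_a(0)<1$. There is therefore a unique $d_*>0$ with $t_1(d_*)=t_a(d_*)=:t$, and $0<t<1$.

Let $\kappa_*=(1+a)(1-t)/(1+t)$. By (4.3), $P_\lambda(0)=e^{-\lambda d_*}Q_\lambda(0)>0$. Lemma 4.1 then gives $\kappa_*-2p=r'_{\kappa_*}(0)>0$. Since $\kappa_*<1+a$ and $J$ is increasing, $J(\kappa_*)<a-\Omega$. ∎

### 4.2. Matching

**Theorem 4.3.** *Assume (D). There are $k_0$ and $\varepsilon_0>0$, locally uniform in $(a,A,\alpha)$, with the following property. Let $N\ge1$, and let $k_1,\dots,k_N\ge k_0$ be integers with*

$$|u_T-u_T^*|\,e^{\pi pk_j/q}\le\varepsilon_0\qquad(1\le j\le N).$$

*Then there is an $N$-pulse with widths $L_j=\pi k_j/q+O(1)$. Different sequences give different pulses, and sequences with $k_j=k_{N+1-j}$ give even pulses.*

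*Proof.* In the spirit of Lin's method [18], we first solve all but one condition per active interval.

*Step 1: the junctions.* On the $j$th interval take

$$r_j(x)=U+\operatorname{Re}\big(\xi_je^{-\omega x}+\eta_je^{-\omega(L_j-x)}\big),\qquad0\le x\le L_j.$$

The end values of $r$, $P_\lambda$ and $Q_\lambda$ depend on $L_j$ only through $z_j=e^{-\omega L_j}$. Treat the $z_j$ as free complex parameters, and impose the following conditions.

- At the first edge $P_\lambda=0$, and at the last edge $Q_\lambda=0$.
- The four functions $P_\lambda,Q_\lambda$ match across the $j$th gap, whose length is $d_j$.
- The values $r_\pm$ of $r$ on the two sides of each gap satisfy $r_++r_-=2$.

At $z=0$ and $u_T=u_T^*$, the system splits into blocks for $\xi_1$, for $\eta_N$, and for each triple $(\eta_j,\xi_{j+1},d_j)$. Use the coefficients of $m$ in (4.2) as affine coordinates for each $\xi_j$ and $\eta_j$. An outer block reads $m(-1)=m(-a)=0$. This is a nonsingular linear system whose solution is the front.

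A gap block reads

$$m_\pm(-\lambda)=t_\lambda(d)\,m_\mp(\lambda),\qquad r_++r_-=2,$$

where $m_\pm=r_\pm s^2+\kappa_\pm s+a$. Lemma 4.2 gives the solution $m_\pm=m_*:=s^2+\kappa_*s+a$, $d=d_*$. We check that its linearization has no kernel. Subtracting the linearized equations gives

$$(1+t)\lambda(\dot r_+-\dot r_-)=(1-t)(\dot\kappa_+-\dot\kappa_-)\qquad(\lambda=1,a).$$

With $\dot r_++\dot r_-=0$, this yields $\dot r_\pm=0$ and $\dot\kappa_+=\dot\kappa_-$. What remains is $(1+t)\dot\kappa_+=t\,m_*(\lambda)\dot d$ for both $\lambda$. Since $m_*(a)=a\,m_*(1)>0$, we get $\dot d=\dot\kappa_\pm=0$.

The implicit function theorem now gives $\xi_j,\eta_j,d_j$ as smooth functions of $(z,u_T)$ near $(0,u_T^*)$. Each equation involves boundedly many variables and has one of finitely many forms. So in the maximum norm, the neighborhood and the Lipschitz constants do not depend on $N$.

*Step 2: the widths.* Let $Z_j=h_\omega\xi_j\eta_j$. It is close to one of finitely many nonzero constants, because $B>0$ for $\kappa=\kappa_*$ and for $\kappa=1+a$. Near each constant, continue its principal argument continuously. By (3.6),

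$$2\alpha H_j=cU-1+|Z_j|e^{-pL_j}\cos(qL_j-\arg Z_j).$$

Hence $H_j=0$ if

$$qL_j=\pi\big(k_j+\tfrac12\big)+\arg Z_j+(-1)^{k_j}\arcsin\frac{(cU-1)e^{pL_j}}{|Z_j|}. \tag{4.5}$$

Substitute $z_j=e^{-\omega L_j}$, and note that $cU-1=O(|u_T-u_T^*|)$. On the cube $|qL_j-\pi k_j|\le3\pi$, the right side of (4.5) has Lipschitz constant $O(e^{-\pi pk_0/q}+\varepsilon_0)$. So for large $k_0$ and small $\varepsilon_0$, (4.5) defines a contraction of the cube.

At its fixed point, $qL_j-\pi k_j$ is within $1$ of a constant independent of $k_1,\dots,k_N$. Thus different sequences give different widths. Uniqueness gives evenness for symmetric sequences.

*Step 3: the threshold conditions.* Since every $H_j$ vanishes, Lemma 3.2 gives $r^2=1$ at the outer edges and $r_+^2=r_-^2$ at each gap. All these values of $r$ are near $1$, and $r_++r_-=2$. Hence $r=1$ at every edge.

Each half of each arc is $C^1$-close to $r_{1+a}$ or $r_{\kappa_*}$, up to reflection. These two profiles have positive initial slope, exceed $1$ on $(0,\infty)$, and tend to $U>1$. So $r>1$ inside the arcs. In the gaps, $u''>0$ by Lemma 4.1 and continuity, so $u<u_T$ there.

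All the estimates are locally uniform in $(a,A,\alpha)$. ∎

Taking $N=2$ and $k_1=k_2$ answers the question of Guo and Chow.

**Corollary 4.4.** *Assume (D). At $u_T=u_T^*$ there are infinitely many double-pulses, and infinitely many $N$-pulses for every $N$. As $u_T\to u_T^*$, the number of double-pulses is at least*

$$\frac q{\pi p}\log\frac1{|u_T-u_T^*|}-O(1).$$

*In particular, for every $M$ there is a nonempty open set of parameters with at least $M$ double-pulses.*

## 5. Limits in parameter space

Conditions (S) and (D) are necessary, except possibly when the front touches the threshold.

**Theorem 5.1.** *Fix $a,A>1$ and $\alpha,u_T>0$ with simple eigenvalues. If there are infinitely many even 1-pulses, then one of the following holds.*

- **(a)** *$\alpha w_0>1$, $a<A<a^5$, and $r_f\ge1$ on $(0,\infty)$.*
- **(b)** *$A>a$, $\alpha_1<\alpha<\alpha_3$, $u_T=u_T^*$, and $J(1+a)\le a-\Omega$.*

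*If there are infinitely many single-pulses, then (a) holds. If there are double-pulses of arbitrarily large width, then (b) holds.*

*Proof. Step 1: only finitely many even 1-pulses have width below a given bound.* Let $g(s)=(s+1)(s+a)$ and $G_\omega^\pm(L)=g(\omega)e^{\omega L}\pm g(-\omega)$. The arc (3.4) is even about $L/2$ exactly when $n_\beta(\omega)e^{\omega L}=n_\beta(-\omega)$, that is,

$$(\omega^2+ca)G_\omega^-(L)+\beta\omega G_\omega^+(L)=0,$$

for one $\omega$ from each pair of eigenvalues. For at least one pair, $\omega^2+ca\ne0$. Since $G^\pm_\omega$ have no common zero, $L$ determines $\beta$.

The determinant of these two equations is entire in $L$. It is not identically zero, because $G_\omega^-/G_\omega^+$ is nonconstant with period group $2\pi i\mathbb Z/\omega$, and these groups differ for the two pairs. So it has finitely many zeros in a bounded interval.

It remains to study a sequence of even 1-pulses, or of double-pulses, whose first active interval is $(0,L)$ with $L\to\infty$. We pass to subsequences freely.

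*Step 2: a uniform bound.* Write

$$r=U+y^-(x)+y^0(x)+y^+(L-x),$$

where $y^\pm$ consist of decaying modes and $y^0$ consists of imaginary modes. We claim that the four coefficients stay bounded.

Otherwise, divide by their largest modulus $M\to\infty$, and let $\bar y^-,\bar y^0,\bar y^+$ be the limits. Then $\bar y^-+\bar y^0\ge0$ on $[0,\infty)$. So $\bar y^0$ is almost periodic, with mean zero and nonnegative lower limit, and therefore vanishes. It follows that $\bar y^\pm\ge0$ and $\bar y^\pm(0)=0$.

If $\bar y^-\ne0$, it contains two modes, and its transform is $K/\psi(s)$ with $K>0$. Since $\psi(1)\psi(-1)=\chi(1)>0$, we obtain $P_1(0)/M\to-K/\psi(-1)<0$. This contradicts $P_1\ge0$. In the same way, $\bar y^+\ne0$ contradicts $Q_1(L)\ge0$. The claim follows.

*Step 3: the limit at the first edge.* The arcs converge to an arc $r_\infty\ge1$ that is bounded on $[0,\infty)$ and has the form (3.4). By (3.5), $r_\infty'(0)\ge\alpha u_T>0$. There are three cases.

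- All eigenvalues are imaginary. Almost periodicity gives $r_\infty\ge1$ on $\mathbb R$, which contradicts $r_\infty(0)=1$ and $r_\infty'(0)>0$.
- Exactly one pair is imaginary. Then $\alpha w_0>1$ and $r_\infty=r_f$, and Proposition 3.4 gives (a).
- No eigenvalue is imaginary. Then $n=(s+1)(s+a)\psi(-s)$, and $n(0)=ca^2$ gives $c=\sqrt{1-\alpha w_0}$. Since $u_T>0$, it follows that $A>a$, $u_T=u_T^*$ and $r_\infty=r_{1+a}$.

*Step 4: in the last case the eigenvalues are not real.* Suppose that $0<\omega_2<\omega_1$. Seen from either end of $(0,L)$, the arcs converge to some $r_\kappa$ with $0\le P_1(0)/Q_1(0)\le1$. Indeed, this ratio is $0$ at an outer edge and $e^{-2x_1}$ at a central gap. By (4.3),

$$0\le\frac{1+a-\kappa}{1+a+\kappa}\le\frac{(\omega_2-1)(\omega_1-1)}{(\omega_2+1)(\omega_1+1)}.$$

The coefficient of $e^{-\omega_2x}$ in $r_\kappa$ vanishes only if $\kappa=\omega_2+a/\omega_2$. The middle term would then be

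$$\frac{(\omega_2-1)(a/\omega_2-1)}{(\omega_2+1)(a/\omega_2+1)}.$$

The left inequality would force $1<\omega_2<a$. The right one would then force $a\le\omega_1\omega_2=\Omega$, contrary to (4.1).

So the slow coefficients have nonzero limits at both ends. By (3.6), $e^{\omega_2L}H$ has a nonzero limit, which contradicts $H=0$. Hence (b) holds in the last case.

In that case $r(L/2)\to U<\max r_{1+a}$. So wide even 1-pulses are not single-pulses, which proves the statement about single-pulses.

*Step 5: there are no wide double-pulses in case (a).* The arc to the right of the central gap is the arc of Lemma 4.1. Let $\xi_p(x_1)$ be its growing coefficient. By Step 2 it is $O(e^{-pL})$. We obtain a contradiction by showing that $\xi_p(x_1)\le\xi_p(0)<0$ for all $x_1\ge0$.

The Laplace transform of (3.1) gives

$$(1-\alpha\hat w(s))\,\tilde r(s)=\frac cs+\alpha\sum_\lambda A_\lambda\Big[\frac{P_\lambda(0)}{s+\lambda}+\frac{Q_\lambda(0)}{s-\lambda}\Big].$$

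Let $s\to p$ and insert the values from Lemma 4.1. With $\sigma=\rho/\rho_0$, the result is

$$h_p\xi_p(x_1)=1-\frac{\alpha u_Ta^2}{a^2-p^2}\cdot\frac{\cosh ax_1-\sigma\cosh x_1+p\,(a^{-1}\sinh ax_1-\sigma\sinh x_1)}{\cosh ax_1-\rho\cosh x_1}.$$

Proposition 3.4 gives $\rho<\sigma<1$. So the expression in parentheses is nonnegative, and $(X-\sigma)/(X-\rho)$ increases with $X=\cosh ax_1/\cosh x_1\ge1$. The last fraction is therefore smallest at $x_1=0$. By (3.6), both $h_p$ and $h_{iq}$ are positive. Hence $\xi_p(x_1)\le\xi_p(0)$.

For $x_1=0$ the arc is even, so it equals $U+C_0\cos qx+D_0\cosh px$ with $D_0=2\xi_p(0)$. This arc and the front both have $H=0$, so

$$h_{iq}C_0^2+h_pD_0^2=h_{iq}C^2.$$

Thus $|C_0|\le C<U-1$, and $D_0=1-U-C_0<0$. ∎

## 6. Solutions for general Mexican hat connections

For the connection function (2.1) and $\alpha<\alpha_1$, Theorem 5.1 allows only finitely many even 1-pulses. We now show that this fails under arbitrarily small perturbations within the Mexican hat class.

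For a 1-pulse that is active on $(0,L)$ and even about $L/2$, the eigenvalue problem of [11] is

$$(1+\Lambda)v(x)=\alpha\int_0^Lw(x-y)v(y)\,dy+\frac{w(x)v(0)+w(x-L)v(L)}{u'(0)},\qquad v\in C[0,L]. \tag{6.1}$$

We call the pulse *spectrally stable* if every eigenvalue $\Lambda$ is real and nonpositive. We call it *strictly spectrally stable* if, in addition, the eigenspace of $\Lambda=0$ is spanned by $u'$.

**Theorem 6.1.** *Let $w_*$ be the function (2.1) with $A>a$. Let $0<\alpha<\alpha_1$, $u_T=u_T^*$ and $\varepsilon>0$. There is $T>0$ such that the following hold.*

1. *For every relatively closed $K\subset(T,\infty)$, there is a Mexican hat $w$ with $\|w-w_*\|_{W^{1,1}(\mathbb R)}<\varepsilon$ that has exactly one 1-pulse of each width in $K$, and none of any other width above $T$. These pulses are even and spectrally stable.*
2. *There is an equally close Mexican hat with infinitely many strictly spectrally stable 1-pulses.*

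The idea is to prescribe the edge profile of the pulses and recover $w$ from it.

### 6.1. Recovering the connection function

Let $r_*=r_{1+a}$ be the front of $w_*$. The transform of $r_*-1$ is

$$\frac{(1+a-\omega_1-\omega_2)s+a-\Omega}{s\psi(s)}.$$

Both coefficients in the numerator are positive, because $\Omega<a$ and

$$(\omega_1+\omega_2)^2=a^2+1-2\alpha(aA-1)+2\Omega<(1+a)^2.$$

Since $1/\psi$ is the transform of a positive function, $r_*>1$ on $(0,\infty)$. Also $r_*'(0)>0$ and $r_*(\infty)=U>1$.

Fix $\mu\in(1,\omega_2)$. Let $\mathcal X$ be the Banach space of real functions on $[0,\infty)$ with norm $\sum_{j\le3}\int e^{\mu x}|g^{(j)}|\,dx$. Half-line convolution is a continuous product on $\mathcal X$, and $|g^{(j)}(x)|\le\mathrm{const}\,\|g\|e^{-\mu x}$ for $j\le2$. Put $\gamma_*=r_*'\in\mathcal X$, so that

$$1+\tilde\gamma_*(s)=(s+1)(s+a)/\psi(s).$$

In convolutions, functions are extended by zero, and $\delta_x$ is the unit mass at $x$.

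**Lemma 6.2.** *For every $\gamma$ near $\gamma_*$ in $\mathcal X$, there is a Mexican hat $w$ such that $1-\alpha\hat w>0$ on the imaginary axis and*

$$\alpha w*(\delta_0+\gamma)=\gamma\quad\text{on }(0,\infty).$$

*Moreover $w\to w_*$ in $W^{1,1}(\mathbb R)$ as $\gamma\to\gamma_*$.*

*Proof.* For $\nu<\mu$, the operator $S_\nu g=\int_0^\infty e^{\nu y}g(\cdot+y)\,dy$ is bounded on $\mathcal X$ and depends continuously on $\nu$. On the half-line,

$$e^{-\nu x}*g=\tilde g(-\nu)e^{-\nu x}-S_\nu g. \tag{6.2}$$

The function $E=1+\tilde\gamma$ has a simple real zero $-\nu$ near $-1$. By (6.2), $E/(s+\nu)$ is the transform of $-S_\nu\gamma$. So $E_1=(s+a)E/(s+\nu)$ is the transform of an element of $\delta_0+\mathcal X$ that depends continuously on $\gamma$.

At $\gamma_*$ this element is invertible, since $1/E_1=\psi/(s+a)^2$ and $a>\mu$. It is therefore invertible nearby. A second use of (6.2) gives

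$$1/E=1+\tilde\jmath,\qquad j=B_1e^{-\nu x}+j_1,$$

where $B_1\in\mathbb R$ and $j_1\in\mathcal X$ depend continuously on $\gamma$.

Define $w$ by $\delta_0-\alpha w=(\delta_0+j)*(\delta_0+j(-\,\cdot))$, that is,

$$-\alpha w(x)=j(|x|)+\int_0^\infty j(|x|+y)\,j(y)\,dy.$$

Then $1-\alpha\hat w=|E|^{-2}>0$ on the imaginary axis. Also $(\delta_0-\alpha w)*(\delta_0+\gamma)=\delta_0+j(-\,\cdot)$, which vanishes on $(0,\infty)$.

For $x\ge0$ we have $w=-B_2e^{-\nu x}+w_1$, where $B_2$ and $w_1\in\mathcal X$ depend continuously on $\gamma$. At $\gamma_*$ the construction returns $w_*$, so there $(B_2,\nu,w_1)=(1,1,Ae^{-ax})$. This gives the convergence in $W^{1,1}$.

Since $\nu<\mu$, it also shows that $w<0<w'$ beyond a fixed point. On the remaining compact interval, $w$ is $C^2$-close to $w_*$, whose only zero and only critical point are nondegenerate. Hence $w$ is a Mexican hat. ∎

### 6.2. Prescribing the widths

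Equation (6.3) below is Krein's system [6, 15]. The case $\ell=0$ corresponds to the band extension of Dym and Gohberg [7]. We prove the properties that we use.

*Proof of Theorem 6.1.* We make three choices, in order.

- Choose a smooth, compactly supported $\gamma^0$ on $[0,\infty)$, close to $\gamma_*$ in $\mathcal X$, with $1+\int\gamma^0=U$.
- Choose $T$ large, beyond the support of $\gamma^0$.
- Let $\ell$ be any smooth function vanishing on $(-\infty,T]$ for which $\|\ell\|=\max_{j\le4}\sup_te^{at}|\ell^{(j)}(t)|$ is small enough.

We construct a Mexican hat whose 1-pulse widths above $T$ are exactly the zeros of $\ell$.

*Step 1: the connection function.* On the sector $0\le x\le t$, solve

$$\gamma_t(x)=\gamma^0(x)+\ell'(x)+\int_x^t\ell'(\tau)\,\gamma_\tau(\tau-x)\,d\tau. \tag{6.3}$$

The integral operator has norm $O(\|\ell\|)$ on the functions of $(t,x)$ with bounded continuous derivatives up to order three. So (6.3) has a unique solution in that space. Differentiating (6.3) gives

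$$|\partial_x^j(\gamma_t-\gamma^0)(x)|\le\mathrm{const}\,\|\ell\|e^{-ax}\qquad(j\le3).$$

The limit $\gamma_\infty$ exists and obeys the same bounds. It is thus close to $\gamma_*$ in $\mathcal X$. Let $w$ be the Mexican hat that Lemma 6.2 assigns to it. Our choices ensure that $\|w-w_*\|_{W^{1,1}}<\varepsilon$.

*Step 2: an identity on each interval.* For $t\ge T$, let $m_t=\delta_0+\gamma_t\,dx$ on $[0,t]$, and let $m_t^*$ be its reflection about $t/2$. Equation (6.3) says that

$$m_t=m_T+\int_T^t\ell'(\tau)\,m_\tau^*\,d\tau.$$

In particular, the total mass of $m_t$ is $Ue^{\ell(t)}$.

The errors $e_t=\gamma_t-\alpha w*m_t$ on $(0,t)$ are uniformly bounded, and $e_\infty=0$ by Lemma 6.2. Since $w$ is even,

$$e_t(x)=-\int_t^\infty\ell'(\tau)\,e_\tau(\tau-x)\,d\tau.$$

As $\int|\ell'|<1$, all the errors vanish. Thus $\alpha w*m_t=\gamma_t$ on $[0,t]$. By Fubini's theorem, every $y\in C[0,t]$ satisfies

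$$\int(y-\alpha w*y)\,dm_t=y(0),\qquad\int(y-\alpha w*y)\,dm_t^*=y(t). \tag{6.4}$$

*Step 3: the pulses.* A 1-pulse active on $(0,L)$, with $L>T$, has $r-\alpha w*r=c$ there and $r(0+)=1$. By (6.4), $cUe^{\ell(L)}=1$, so $\ell(L)=0$. There is at most one such pulse, because $1-\alpha\hat w>0$.

Conversely, suppose that $\ell(L)=0$, and put

$$R(x)=1+\int_0^x\big[\gamma_L(y)-\gamma_L(L-y)\big]\,dy\qquad(0\le x\le L).$$

This function is even about $L/2$. Extended by zero, it has distributional derivative $m_L-m_L^*$. So $R-\alpha w*R$ is constant on $[0,L]$, and by (6.4) the constant is $1/U=c$. Hence $u=w*R$ satisfies $R=\alpha u+c$ on $[0,L]$, and $u=u_T$ at both ends.

We check the threshold inequalities. On $[0,L/2]$, the function $R$ is $C^1$-close to $r_*$, uniformly in $L>T$. Therefore $R>1$ on $(0,L)$. Moreover

$$u-w_**r_*=(w-w_*)*R+w_**(R-r_*)$$

is uniformly small in $C^1(-\infty,0]$. Since $w_**r_*$ satisfies (3.5) and $u(0)=u_T$, we get $u<u_T$ for $x<0$. By symmetry, $u$ is a 1-pulse.

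*Step 4: stability.* Let $v\neq0$ solve (6.1). Note that $\alpha u'(0)=R'(0)=\gamma_L(0)-\ell'(L)>0$. Put

$$z_0=\frac{v(0)}{R'(0)},\qquad z_1=\frac{v(L)}{R'(0)},\qquad V=v\,dx+z_0\delta_0+z_1\delta_L.$$

Then (6.1) reads $(1+\Lambda)v=\alpha w*V$. Write $V=y\,dx+z_0m_L+z_1m_L^*$ with $y\in C[0,L]$. Step 2 and the definition of $y$ give

$$-\Lambda v=y-\alpha w*y,\qquad y(0)=y(L)=-\ell'(L)(z_0+z_1).$$

Integrating the first identity against $\bar V$ and using (6.4), we find

$$-\Lambda\Big(\int_0^L|v|^2+R'(0)\big(|z_0|^2+|z_1|^2\big)\Big)=\int_0^L\bar y\,(y-\alpha w*y)-\ell'(L)\,|z_0+z_1|^2.$$

The integral on the right is positive unless $y=0$. So $\ell'(L)\le0$ implies $\Lambda\le0$. If $\ell'(L)<0$, then $\Lambda=0$ forces $y=0$ and $z_1=-z_0$, and hence $v=z_0R'$.

*Step 5: the choice of $\ell$.* For (1), take $\ell\ge0$ with zero set $(-\infty,T]\cup K$. A sum of bump functions with small enough coefficients will do. Then $\ell'=0$ on $K$.

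For (2), take a small positive multiple of $e^{-2at-1/(t-T)}\sin t$ on $t>T$. At every odd multiple of $\pi$ above $T$, it vanishes with negative derivative. ∎

## 7. Discussion

For the exponential connection function, single-pulses and double-pulses become infinite in number for different reasons. When $\alpha w_0>1$, the front approaches a periodic profile, and condition (S) gives infinitely many single-pulses without any tuning. Wide double-pulses cannot form in that regime. They require complex eigenvalues and the exact threshold $u_T^*$, although any finite number of them persists on an open set of parameters.

For general Mexican hats, Amari's count of two has no analogue at small positive gain. A continuum of widths is easy to obtain at $\alpha=0$ if $w$ has compact support, but strict inhibition at all large distances rules it out. Theorem 6.1 shows that an arbitrarily small slope can cancel the effect of that inhibition between the two edges of a pulse, at all large widths at once. The cancellation requires a tuned connection function.

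Some questions remain. Theorem 5.1 does not cover repeated eigenvalues, and we have not decided the borderline cases in which the front touches the threshold. We have also not excluded infinite families of double-pulses with bounded widths. The stability proved in Section 6 is spectral, and we make no stability claim for the pulses of Sections 3 and 4. The double-pulses examined in [11] were unstable.
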